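# Smooth density of states, factorial bounds and Lifshitz tail for a non-Hermitian chain with uniform random phases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Lyapunov exponent $\gamma(E)$ and the density of states $\rho(E)$ of the Feinberg–Zee chain with independent uniform hopping phases. We prove that both are infinitely differentiable in the whole complex plane. The series of Derrida, Jacobsen and Zeitak are their Taylor series at $E=0$. The remainder at order $|E|^{2N}$ is at most $C^{N+1}(2N)!\,|E|^{2N}$, so a suitable truncation has error $O(e^{-c/|E|})$. The series for the invariant distribution diverges with exactly this factorial order, outside a set of points of zero capacity. The series for $\gamma$ and $\rho$ do so for generic random hopping amplitudes; for constant amplitudes their divergence remains open. Finally, for unit amplitudes we determine the fraction of eigenvalues with $|E|>2-\epsilon$ up to powers of $\epsilon$.

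## 1 Introduction

Non-Hermitian random chains have been much studied since the work of Hatano and Nelson [1]. Their eigenvalues can fill a two-dimensional region, where the density is rarely known in any detail. We consider the equation

$$e^{i\theta_n}\psi_{n+1}+e^{i\chi_n}\psi_{n-1}=E\,v_n\psi_n .\tag{1.1}$$

The phases are uniform on $[0,2\pi]$, the $v_n$ have a common law $\mu$ with compact support in $(0,\infty)$, and all these variables are independent. The case $v_n=1$ is the model of Feinberg and Zee [2].

For that case, Derrida, Jacobsen and Zeitak [3] devised a formal perturbation theory to all orders, starting with

$$\gamma=\frac{|E|^2}{2\pi}+\frac{|E|^4}{6\pi^2}+\cdots,\qquad \rho=\frac1{\pi^2}+\frac{4|E|^2}{3\pi^3}+\cdots .\tag{1.2}$$

They noted that their derivation requires $|\psi_n/\psi_{n-1}|\gg|E|$ and might fail for this reason. They fitted the coefficients of $\gamma$ by $|a_{2n}|^{-1/(2n)}\propto n^{-1.08}$ and conjectured that the series diverges. They also asked whether $\rho$ is singular at its observed maximum $|E|=2/\sqrt3$, and how it vanishes at $|E|=2$.

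Two later results come closest to ours. Goldsheid and Khoruzhenko [4] proved that the limiting eigenvalue distribution exists, obeys the Thouless formula and is log-Hölder continuous. Sadel and Schulz-Baldes [6, Theorem 1], extending work of Campanino and Klein [5], justified expansions of invariant measures for random maps close to the identity. Applied to two steps of Eq. (1.1), their theorem gives an expansion of $\gamma$ to each fixed order. It does not control the dependence on the order. Nor does it control derivatives in $E$, which are needed to obtain $\rho$.

Our three theorems are stated in Section 2. In Section 3 we estimate the transfer operator and obtain smoothness for $E\ne0$. In Section 4 we bound the remainders at all orders simultaneously, and in Section 5 we prove lower bounds on the coefficients. Section 6 treats the edge of the spectrum. Two technical points are left to the appendices.

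## 2 Definitions and results

Write $\langle\cdot\rangle$ for expectation, and put $m_j=\langle v^{2j}\rangle$ and $t=|E|^2$. If $M_n$ are the transfer matrices of Eq. (1.1), then

$$\gamma(E)=\lim_{n\to\infty}\frac1n\big\langle\log\|M_n\cdots M_1\|\big\rangle .$$

Shifting the phases shows that $\gamma$ depends only on $|E|$. Also $\gamma(0)=0$, since the $M_n$ are then unitary.

We use Theorem 1.1 of [4]. It concerns tridiagonal matrices with i.i.d. non-constant rows, and applies in particular when the entries are bounded and the off-diagonal ones are bounded away from zero. It states that the normalised eigenvalue counting measure, with Dirichlet boundary conditions, converges almost surely to the probability measure

$$\rho=\frac1{2\pi}\Delta\gamma .\tag{2.1}$$

For $E>0$, the ratio $r_n=|\psi_n/\psi_{n-1}|$ follows the Markov chain

$$r_{n+1}=\big|r_n^{-1}+Ev_ne^{i\varphi_n}\big|,\tag{2.2}$$

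with independent uniform $\varphi_n$. Its invariant density, constructed in Section 3, is denoted by $P(r,E)$.

We write $f\approx\sum c_nt^n$ if there is a single constant $C$ such that

$$\Big|f(t)-\sum_{n<N}c_nt^n\Big|\le C^{N+1}(2N)!\,t^N\qquad\text{for all }N\ge0,\ 0<t\le1 .\tag{2.3}$$

This implies $|c_n|\le C^{n+1}(2n)!$. Taking $N=\lfloor\eta/|E|\rfloor$, with $\eta$ small, gives an error $O(e^{-c/|E|})$. The *type* of a series is

$$\limsup_{n\to\infty}\big(|c_n|/(2n)!\big)^{1/n}.$$

A series of positive type has zero radius of convergence.

**Theorem 1.** *For every $\mu$ with compact support in $(0,\infty)$, both $\gamma$ and $\rho$ are $C^\infty$ functions on $\mathbb C$. Let $Z(t)$ be the formal series defined in Eq. (4.4), and put $\sum_{n\ge1}a_{2n}t^n=t/(2Z(t))$. Then*

$$\gamma\approx\sum_{n\ge1}a_{2n}t^n,\qquad \rho\approx\frac2\pi\sum_{n\ge1}n^2a_{2n}t^{n-1},$$

*and these relations may be differentiated any number of times in $t$. There are also rational functions $p_n$ such that $P(r,E)\approx\sum p_n(r)t^n$, uniformly in $r>0$.*

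For $v=1$ these are the series of [3], so the restriction $r\gg E$ is unnecessary. Moreover $|a_{2n}|^{-1/(2n)}\ge c/n$, so the fitted exponent $1.08$ cannot persist at large $n$. No derivative of $\rho$ is singular at $2/\sqrt3$.

In the next statement capacity means logarithmic capacity. A Borel set of zero capacity has Hausdorff dimension zero.

**Theorem 2.** *(a) Suppose that $m_2\ne2m_1^2$, as is the case for $v=1$. Then $\sum p_n(r)t^n$ has finite positive type for all $r>0$ outside a set of zero capacity.*

*(b) Let $\mu_0,\mu_1$ have compact support in $(0,\infty)$ and different values of $\langle v^2\rangle$. Put $\mu=(1-p)\mu_0+p\mu_1$. For all $p\in[0,1]$ outside a set of zero capacity, the series for $\gamma$ and $\rho$ have finite positive type.*

Let $\mathcal N(E)$ be the integral of $\rho$ outside the disc of radius $E$. For $s\ge1$, let $\ell(s)$ be the unique solution $\ell>1$ of

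$$e^{\ell}=2s\sqrt{\pi\ell}.\tag{2.4}$$

**Theorem 3.** *Let $v=1$. As $k\downarrow0$,*

$$\log\mathcal N(2\cos k)=-\frac1k\int_{\arcsin k}^{\pi-\arcsin k}\ell\Big(\frac{\sin\theta}k\Big)d\theta+O\Big(\log\frac1k\Big).\tag{2.5}$$

*In particular, as $\epsilon\downarrow0$,*

$$\log\mathcal N(2-\epsilon)=-\frac{\pi}{2\sqrt\epsilon}\Big[\log\frac1\epsilon+\log\log\frac1\epsilon+\log\frac\pi2+o(1)\Big],\tag{2.6}$$

$$\log\max_{|E|\ge2-\epsilon}\rho(E)\sim-\frac{\pi}{2\sqrt\epsilon}\log\frac1\epsilon .\tag{2.7}$$

Below, $c$ and $C$ are positive constants which may change from line to line. They never depend on the order $n$ or $N$ of an expansion.

## 3 The invariant distribution

We lift Eq. (2.2) to the map $z\mapsto1/z+Eve^{i\varphi}$ of the Riemann sphere $S$. Densities are taken with respect to

$$d\sigma=\frac2\pi\,\frac{d^2z}{(1+|z|^2)^2}.$$

Let $I$ be the push-forward under $z\mapsto1/z$, which is an isometry of $S$. Let $A$ be the average of the push-forwards under $z\mapsto z+Eve^{i\varphi}$. One step of the chain is $AI$, and two steps are

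$$T=(AI)^2=A\tilde A,\qquad \tilde A=IAI .$$

Let $H^s$ be the Sobolev spaces of $S$, and $H_0^s$ their subspaces of zero mass. We fix an arbitrary $E_1$ and take $0<E\le E_1$. Being an average over a compact family of diffeomorphisms, $A$ is bounded on each $H^s$, uniformly in $E$.

**Lemma 1.** *For every integer $s\ge-1$, the inverse $R=(1-T)^{-1}$ exists on $H_0^s$ and has norm at most $C_sE^{-s-3}$.*

The proof has two parts. The first uses the conformal invariance of the Dirichlet norm, as Dinh, Kaufmann and Wu [7] do to obtain a spectral gap; here we need the size of the gap. The second is a smoothing argument of the kind used for Hermitian chains in [8, 9].

### 3.1 Contraction

The space $H_0^{-1}$ is dual to $H^1$ modulo constants. We equip the latter with the norm $\|f\|^2=\int_{\mathbb C}|\nabla f|^2d^2z$, which $I$ preserves. The transpose $A'$ of $A$ multiplies the Fourier transform of $\nabla f$ by $\phi(E|\xi|)$, where $\phi(u)=\langle J_0(uv)\rangle$ and $J_0$ is the Bessel function.

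We have $\phi(u)=1-m_1u^2/4+O(u^4)$ near zero, $|\phi(u)|<1$ for $u>0$, and $\phi(u)=O(u^{-1/2})$ at infinity. Hence $1-\phi(u)^2\ge c\min(1,u^2)$. If $h(f)$ denotes the part of $\|f\|^2$ carried by the frequencies $|\xi|>1/2$, then

$$\|A'f\|^2\le\|f\|^2-cE^2h(f),\qquad h(A'f)\le h(f).\tag{3.1}$$

For any $g$, the Cauchy–Schwarz inequality bounds the squared modulus of the low-frequency part of $\nabla g$ pointwise by $\|g\|^2/(16\pi)$. Therefore

$$\int_{|z|<1}|\nabla g|^2d^2z\le\tfrac18\|g\|^2+2h(g).$$

Add the same inequality for $Ig$. The two left-hand sides sum to $\|g\|^2$, so

$$h(g)+h(Ig)\ge\tfrac38\|g\|^2 .$$

Now take $g=A'f$ and use Eq. (3.1) twice:

$$\|A'Ig\|^2\le\|f\|^2-cE^2\big[h(g)+h(Ig)\big]\le\|f\|^2-\tfrac38cE^2\|A'Ig\|^2 .$$

Thus $T$ has norm at most $1-cE^2$ on $H_0^{-1}$, in the dual norm. This proves Lemma 1 for $s=-1$.

### 3.2 Smoothing

If $q$ is supported in a fixed bounded disc, so is $Aq$. On the planar density, $A$ acts as the Fourier multiplier

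$$\phi(E|\xi|)=O\big(E^{-1/2}(1+|\xi|)^{-1/2}\big).$$

It therefore gains half a derivative, at a cost $CE^{-1/2}$.

For general $q$, put $b=1+E_1\max v$. Use a smooth cutoff to write $Iq=q'+q''$, with $q'$ supported in $|z|\le b+1$ and $q''$ in $|z|\ge b$. In $Tq=AIA(q'+q'')$, the first $A$ to act smooths $q'$. Since $IAq''$ is supported in the unit disc, the second $A$ smooths that part. Consequently

$$\|Tq\|_{H^{s+1/2}}\le C_sE^{-1/2}\|q\|_{H^s}.$$

The identity $R=1+T+\dots+T^{j-1}+T^jR$, with $j=2s+2$, completes the proof of Lemma 1. ∎

### 3.3 Dependence on the energy

The smooth function $\nu=\frac12+R(T\frac12-\frac12)$ is the only fixed point of $T$ of mass one in $H^{-1}$. It is the limit of $T^n\frac12$, so it is non-negative and radial. Uniqueness gives $AI\nu=\nu$. The law of $|z|$ under $\nu$ is $P(r,E)\,dr$.

Start Eq. (1.1) with $\psi_0=1$ and an independent $\psi_1$ of law $\nu$, so that $r_n$ is stationary. Let $u$ be the unit vector along $(\psi_1,\psi_0)$. For any matrix $M$ we have $\|M\|\,|e^*u|\le\|Mu\|\le\|M\|$, where $e$ is a top right singular vector. As $\nu$ is bounded, $\langle\log|e^*u|\rangle$ is bounded uniformly in $e$. It follows that

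$$\gamma(E)=\int\nu\,\log|z|\,d\sigma .\tag{3.2}$$

For $j\ge1$, the derivative $\partial_E^jT$ maps $H^{s+j}$ to $H_0^s$, with a bound uniform in $E$. The identities

$$\nu_{E'}-\nu_E=R_{E'}(T_{E'}-T_E)\nu_E,\qquad R_{E'}-R_E=R_{E'}(T_{E'}-T_E)R_E$$

and Lemma 1 give $\partial_E\nu=R(\partial_ET)\nu$ and, on smooth functions of zero mass, $\partial_ER=R(\partial_ET)R$. By induction, each derivative of $\nu$ is a finite sum of products of $R$'s and derivatives of $T$, applied to $\nu$.

Since $\log|z|\in L^2(\sigma)$, we conclude that $\gamma$ is $C^\infty$ for $E\neq0$. Moreover, for some exponents $K_j$,

$$|\partial_t^j\gamma|\le C_j\,t^{-K_j},\qquad 0<t\le1 .\tag{3.3}$$

## 4 Perturbation theory with remainders

### 4.1 The formal series

We regard radial densities as functions of $y=(r^2-1)/(r^2+1)\in[-1,1]$, where $r=|z|$. Then $d\sigma$ becomes $dy$ and $I$ becomes $y\mapsto-y$. Put

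$$w=\frac{(1-y)^2}4,\qquad\tilde w=\frac{(1+y)^2}4,\qquad\mathcal L=\partial_y(1-y^2)\partial_y .$$

The planar density of $q\,d\sigma$ is $2wq/\pi$, and $\Delta/4=w\mathcal L$ on radial functions. The Taylor series of a mean over a circle gives

$$A=\sum_{j\ge0}\frac{m_jt^j}{(j!)^2}(\mathcal Lw)^j=1+t\mathcal LD,\qquad D=\sum_{j\ge1}\frac{m_jt^{j-1}}{(j!)^2}\,w(\mathcal Lw)^{j-1}.\tag{4.1}$$

For $v=1$ this is the operator expansion of [3], written in the variable $y$. Replacing $w$ by $\tilde w$ gives $\tilde A$ and $\tilde D$. Hence

$$T=1+t\mathcal LB,\qquad B=D\tilde A+\tilde D=\sum_{j\ge0}t^jB_j .$$

Explicitly,

$$B_j=\sum_{l=1}^{j+1}\frac{m_l\,m_{j+1-l}}{[l!\,(j+1-l)!]^2}\,w(\mathcal Lw)^{l-1}(\mathcal L\tilde w)^{j+1-l}+\frac{m_{j+1}}{[(j+1)!]^2}\,\tilde w(\mathcal L\tilde w)^j .\tag{4.2}$$

The first two operators are

$$B_0=\frac{m_1(1+y^2)}2,\qquad B_1=m_1^2\,w\mathcal L\tilde w+\frac{m_2}4\big(w\mathcal Lw+\tilde w\mathcal L\tilde w\big).\tag{4.3}$$

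Define the formal series $q=\sum t^nq_n$ by $Bq=1$, and let $Z=\sum t^nZ_n$ be its mass:

$$q_0=\frac{2}{m_1(1+y^2)},\qquad q_n=-q_0\sum_{j=1}^nB_jq_{n-j},\qquad Z_n=\int_{-1}^1q_n\,dy .\tag{4.4}$$

Then $Tq=q$. The kernel of $\mathcal L$ on $C^\infty[-1,1]$ consists of the constants. So every formal fixed point of $T$ with smooth coefficients is $q$ multiplied by a scalar series. This applies in particular to the formal solution of [3]. It also applies to $AIq$, which has mass $Z$; hence $AIq=q$ and $\tilde Aq=Iq$.

This normalisation makes the logarithmic moment explicit. We have

$$q-Iq=(A-1)\tilde Aq=t\mathcal Lf,\qquad f=D\tilde Aq=1-\tilde Dq .$$

Because $D$ has the left factor $w$, and $\tilde D$ the left factor $\tilde w$, we get $f(1)=0$ and $f(-1)=1$. The function $\log r$ is odd in $y$, with derivative $1/(1-y^2)$. An integration by parts gives

$$2\int_{-1}^1q\log r\,dy=-t\int_{-1}^1f'\,dy=t .\tag{4.5}$$

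The formal Lyapunov exponent is therefore $t/(2Z)$. For $v=1$ one finds $Z_0=\pi$ and $Z_1=-1/3$, in agreement with Eq. (1.2).

### 4.2 Growth of the coefficients

Let $|f|_a$ be the supremum of a holomorphic function on the complex $a$-neighbourhood $\Omega_a$ of $[-1,1]$. For $0<\delta<a\le1/2$ and $j\ge1$,

$$|B_jf|_{a-\delta}\le C^j\delta^{-2j}|f|_a .\tag{4.6}$$

Indeed, each term of Eq. (4.2) contains $j$ operators $\mathcal L$. By Cauchy's estimate, each of them costs $C(j/\delta)^2$ if the domain is shrunk by $\delta/j$. The numerical coefficients sum to at most $C^j/(j!)^2$, and $j^j/j!\le e^j$.

We now use the classical method of nested domains. Put $K_0=|q_0|_{1/2}$. We claim that, for $K$ large enough,

$$|q_n|_{1/2-d}\le K_0K^n(n/d)^{2n}\qquad(n\ge1,\ 0<d<1/2).$$

Estimate the $j$-th term of the recursion (4.4) by Eq. (4.6), with $\delta=dj/n$. This involves $q_{n-j}$ on $\Omega_{1/2-d(n-j)/n}$, where by induction it is at most $K_0K^{n-j}(n/d)^{2(n-j)}$. The same bound holds for $j=n$. The induction closes as soon as $K_0\sum_{j\ge1}(C/K)^j\le1$.

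Taking $d=1/4$ gives $|q_n|_{1/4}\le C^{n+1}(2n)!$. Thus $Z$ has finite type, and so has $1/Z$ by Lemma 3(a) of Appendix A. Since $(2j)!\,(2n-2j)!\le(2n)!$, the normalised series $q/Z=\sum t^n\nu_n$ satisfies

$$|\nu_n|_{1/4}\le C^{n+1}(2n)! .\tag{4.7}$$

### 4.3 Proof of Theorem 1

Let $T_j$ be the coefficients of the formal series $T$. In Appendix B we show that there is a $t_0>0$ such that, for $t<t_0$ and every bounded holomorphic $f$ on $\Omega_{1/4}$, the true operator $T$ satisfies

$$Tf=\sum_{j\ge0}t^jT_jf,\qquad|T_jf|_{1/16}\le4t_0^{-j}|f|_{1/4}.\tag{4.8}$$

For $N\ge1$ let $Q_N=\sum_{n<N}t^n\nu_n$, which has mass one. The terms of order less than $N$ in $(T-1)Q_N$ cancel, leaving

$$(T-1)Q_N=\sum_{n<N}\ \sum_{j\ge N-n}t^{n+j}\,T_j\nu_n .$$

For $t\le t_0/2$, Eqs. (4.7) and (4.8) bound this by $C^{N+1}(2N)!\,t^N$ on $\Omega_{1/16}$. Since $y$ is a smooth function on $S$, Cauchy's estimate gives a bound of the same form in $H^2$.

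Now $\nu-Q_N=R(T-1)Q_N$. Lemma 1 with $s=2$ and the embedding $H^2\subset L^\infty$ yield

$$\sup|\nu-Q_N|\le C^{N+1}(2N)!\,t^{N-5/2}.$$

Apply this with $N+3$ in place of $N$, and bound the three additional terms by Eq. (4.7). We obtain $\nu\approx\sum t^n\nu_n$, uniformly on $S$. The values of $t\le1$ bounded away from zero are covered by enlarging $C$.

This proves the statement about $P$, with $p_n(r)=4r(1+r^2)^{-2}\nu_n(y)$. The statement about $\gamma$ follows from Eqs. (3.2) and (4.5).

By Eq. (3.3) and Lemma 3(b), the expansion of $\gamma$ can be differentiated repeatedly. Every $t$-derivative thus has a limit at zero. Hence $\gamma$ is $C^\infty$ in $t\in[0,\infty)$, and so in $E\in\mathbb C$. Finally, Eq. (2.1) reads $\rho=\frac2\pi\partial_t(t\,\partial_t\gamma)$. ∎

## 5 Divergence of the series

We transfer a lower bound from one complex point to almost every real point. This use of potential theory follows Pérez-Marco [10], who builds on an idea of Ilyashenko.

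**Lemma 2.** *Let $\Pi_n$ be polynomials of degree $O(n)$. If $\sum\Pi_n(y_0)t^n$ has positive type for one $y_0\in\mathbb C$, then the set of $y$ where $\sum\Pi_n(y)t^n$ has type zero has zero capacity.*

*Proof.* Otherwise this Borel set carries a compactly supported probability measure of finite logarithmic energy. By Egorov's theorem, $(|\Pi_n|/(2n)!)^{1/n}\to0$ uniformly on a compact set $Y$ of positive measure, hence of positive capacity. For such a set, the Bernstein–Walsh inequality [12, Theorem 5.5.7] gives a constant $C$ with $|\Pi(y_0)|\le C^{\deg\Pi}\max_Y|\Pi|$ for all polynomials $\Pi$. The type at $y_0$ would then be zero. ∎

### 5.1 The series for $P(r,E)$

The operator $B_j$ has order $2j$ and polynomial coefficients. It raises the degree at infinity by at most $2j+2$. By induction in Eq. (4.4), $q_n=O(y^{2n-2})$ at infinity and

$$q_n=\frac{\Pi_n(y)}{(1+y^2)^{3n+1}},\qquad\deg\Pi_n\le8n .\tag{5.1}$$

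The $j$-th term of the recursion has a pole of order at most $3n+2-j$ at $y=i$. Only $j=1$ therefore contributes to $\Pi_n(i)$.

At $y=i$ we have $w=-i/2$ and $\tilde w=i/2$. By Eq. (4.3), the coefficient of $\partial_y^2$ in $B_1$ equals $(2m_1^2-m_2)/4$ there. Comparing the leading poles gives

$$\Pi_n(i)=\frac{2(2m_1^2-m_2)}{m_1}\,(3n-2)(3n-1)\,\Pi_{n-1}(i).$$

If $m_2\ne2m_1^2$, it follows that

$$|\Pi_n(i)|\ge c^{n+1}(2n)! .\tag{5.2}$$

The normalised coefficients $\nu_n$ also have the form (5.1), with numerators equal to $\Pi_n(i)/Z_0$ at $y=i$. Lemma 2 and Eq. (4.7) now prove Theorem 2(a), since the change of variable from $y$ to $r$ preserves sets of zero capacity. ∎

### 5.2 The series for $\gamma(E)$

Give $m_j$ the weight $j$. Then $B_j$ has weight $j+1$, and Eq. (4.4) shows that $m_1^{n+1}Z_n$ is a homogeneous polynomial of weight $2n$ in the moments.

For the mixtures in Theorem 2(b), each moment is affine in $p$. Hence $V_n(p)=m_1^{n+1}Z_n$ is a polynomial of degree at most $2n$. Only the monomial $m_1^{2n}$ can contribute to $p^{2n}$. The coefficient of $p^{2n}$ is thus

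$$\big[m_1(\mu_1)-m_1(\mu_0)\big]^{2n}Z_n^*,$$

where a star denotes the formal specialisation $m_1=1$, $m_2=m_3=\dots=0$.

For this specialisation $B=w+\tilde w+t\,w\mathcal L\tilde w$. Put $u_n=\tilde wq_n^*$ and $W=1/w+1/\tilde w$. The recursion becomes

$$W(1-u_0)=1/\tilde w,\qquad Wu_n=-\mathcal Lu_{n-1}\quad(n\ge1).$$

The operator $\mathcal L$ is symmetric on $C^\infty[-1,1]$ and annihilates constants. So $\int Wu_n\,dy=0$ for $n\ge1$, and $\int Wu_lu_{j+1}\,dy=\int Wu_{l+1}u_j\,dy$ for $j,l\ge0$. For $n\ge1$ we deduce

$$Z_{2n}^*=\int W(1-u_0)u_{2n}\,dy=-\int Wu_0u_{2n}\,dy=-\int Wu_n^2\,dy .$$

On $[0,1]$ we have $W\ge1$ and $\tilde w\ge1/4$. Eq. (5.1) therefore gives

$$|Z_{2n}^*|\ge c^n\int_0^1(\Pi_n^*)^2dy .$$

An expansion in the Legendre polynomials of $[0,1]$ shows that $|\Pi(i)|\le C^n\|\Pi\|_{L^2[0,1]}$ whenever $\deg\Pi\le8n$. The derivation of Eq. (5.2) was algebraic, so it applies to $\Pi_n^*$. We obtain

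$$|Z_{2n}^*|\ge c^n[(2n)!]^2\ge(c/16)^n(4n)! .$$

Thus $Z^*$ has positive type. Apply Lemma 2 to the polynomials $y^{2n}V_n(1/y)$ at $y_0=0$. It shows that $Z$ has positive type for all $p$ outside a set of zero capacity.

This type is finite by Section 4.2, and $1/Z$ has the same type by Lemma 3(a). A shift of index or a factor $n^2$ does not change it. This proves Theorem 2(b). ∎

## 6 The edge of the spectrum

In this section $v=1$. All eigenvalues then have modulus at most $2$. The mechanism behind Theorem 3 is that of Lifshitz, as suggested in [3]. Logarithmic corrections of a similar kind are known for Hermitian chains with continuous disorder [11].

### 6.1 A formula for $\mathcal N(E)$

We first show that

$$\mathcal N(E)=2\,\mathrm{Prob}(rr'<1),\tag{6.1}$$

where $r$ and $r'$ are independent with density $P(\cdot,E)$. We use an analogue of the Bethe functional of the cavity method, namely the symmetric form

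$$\Gamma_E(\alpha,\beta)=\iint\big[\log\max(E,|\zeta+\zeta'|)-\log|1+\zeta\zeta'|\big]\alpha(\zeta)\beta(\zeta')\,d\sigma(\zeta)\,d\sigma(\zeta').$$

Its kernel is square integrable.

Let $\zeta$ have law $I\nu$, so that $z=\zeta+Ee^{i\varphi}$ has law $\nu$ and $1/z$ again has law $I\nu$. The first term of the kernel is the average over $\varphi$ of

$$\log|z+\zeta'|=\log|z|+\log|1+\zeta'/z| .$$

Hence $\Gamma_E(I\nu,\beta)=\gamma\int\beta\,d\sigma$ for every $\beta\in L^2$.

Differentiate the identity $\gamma=\Gamma_E(I\nu,I\nu)$. The terms containing $\partial_E\nu$ vanish, because $\partial_E\nu$ has zero mass. What remains is

$$E\gamma'(E)=\mathrm{Prob}(|\zeta+\zeta'|<E),$$

with $\zeta,\zeta'$ independent of law $I\nu$. By Eq. (2.1), the left-hand side is $1-\mathcal N(E)$.

Consider three planar vectors with fixed lengths and independent uniform directions. For each one, take the probability that it is longer than the vector sum of the other two. These three probabilities add up to one. Indeed, if the lengths form a triangle they are its angles divided by $\pi$, and otherwise they are $1,0,0$.

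Applied to $\zeta$, $\zeta'$ and $Ee^{i\varphi}$, this gives $\mathcal N(E)=2\,\mathrm{Prob}(|\zeta+Ee^{i\varphi}|<|\zeta'|)$, which is Eq. (6.1).

### 6.2 One step of the chain

Put $E=2\cos k$ and $\Lambda=\pi/k$. We use the Prüfer-type variable $x$ defined by

$$r=g(x)=\frac{\sin k(x+1)}{\sin kx},\qquad0<x<\Lambda-1 .$$

The function $g$ decreases on $(0,\Lambda)$, and

$$E-1/g(x)=g(x+1),\qquad1/g(x)=g(\Lambda-1-x).$$

Eq. (6.1) becomes

$$\mathcal N(E)=2\,\mathrm{Prob}(x+x'>\Lambda-1).\tag{6.2}$$

One step of the chain takes $x$ to the point $X$ given by

$$g(X)^2=g(x+1)^2+\frac{4E}{g(x)}\sin^2\frac\varphi2,\tag{6.3}$$

with $\varphi$ uniform on $[-\pi,\pi]$. The delay $d=x+1-X$ is non-negative. A subscript $x$ will indicate the starting point.

Let $s=s(x)=\sin(kx)/k$. Then $|s'|\le1$ and $\frac2\pi\min(x,\Lambda-x)\le s\le1/k$. For large $s$ and $0\le u\le3$, we have $g(x+1-u)=1+O(1/s)$ and

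$$g(x+1-u)-g(x+1)=\frac{\sin k\,\sin ku}{\sin k(x+1-u)\,\sin k(x+1)}=\frac u{s^2}\big(1+O(1/s)\big).\tag{6.4}$$

Inserting this into Eq. (6.3) gives, uniformly in $u\in[0,3]$,

$$\mathrm{Prob}_x(d\le u)=\frac{\sqrt u}{\pi s}\big(1+O(1/s)\big).\tag{6.5}$$

We now choose a large $K$, then a large integer $x_0$, and finally take $k$ small. Put $U=[x_0,\Lambda-x_0]$. Within distance $2$ of $U$, define

$$\lambda_\pm(x)=\ell(s(x))\pm\frac K{s(x)},\qquad G_\pm(x)=\exp\int_{x_0}^x\lambda_\pm .$$

For $x_0$ large we have $s\ge K$ and $\lambda_\pm\ge1$ on this range. Eq. (2.4) gives $0<d\ell/ds\le2/s$, whence $|\lambda_\pm'|\le3/s$. Also $e^{-\lambda_\pm}=O(1/s)$ and $\lambda_\pm\le2\log(1/k)$. The constants in the $O$-terms here and in the next display do not depend on $K$.

For $x\in U$, Eq. (6.5) and an integration by parts yield

$$\frac{\langle G_\pm(X)\mathbf 1_{d\le3}\rangle_x}{G_\pm(x)}=\frac{1+O(1/s)}{2\pi s}\int_0^3e^{\lambda_\pm(1-u)}\frac{du}{\sqrt u}=\frac{e^{\lambda_\pm}}{2s\sqrt{\pi\lambda_\pm}}\big(1+O(1/s)\big).$$

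By Eq. (2.4), the logarithm of this ratio is

$$\pm K/s-\tfrac12\log(\lambda_\pm/\ell)+O(1/s).$$

The middle term is at most $K/(2s)$ in modulus. Moreover $G_-(x-2)/G_-(x)=O(s^{-2})$ and $1/s\ge k$. For $K$ large enough we thus have, for all $x\in U$,

$$\langle G_-(X)\mathbf 1_{d\le3}\rangle_x+G_-(x-2)\le(1-k)\,G_-(x),\tag{6.6}$$

$$\langle G_+(X)\mathbf 1_{d\le3}\rangle_x\ge(1+k)\,G_+(x).\tag{6.7}$$

### 6.3 Upper bound

Let $F=G_-$ on $U$, extended continuously by constants on both sides. We claim that for every $x$

$$\langle F(X)\rangle_x\le(1-k)F(x)+C .$$

For $x\in U$ this follows from Eq. (6.6), since $F$ is non-decreasing and equals $1$ to the left of $U$. For $x<x_0$ it follows from $X\le x_0+1$. For $x>\Lambda-x_0$, the value $F(x)$ is maximal, while with probability at least $1/2$ one has $g(X)\ge E=g(1)$ and so $F(X)=1$.

Averaging over the invariant distribution gives $\langle F\rangle\le C/k$. If $x+x'>\Lambda-1$, the symmetry of $\lambda_-$ about $\Lambda/2$ gives

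$$F(x)F(x')\ge k^2F(x)F(\Lambda-x)=k^2G_-(\Lambda-x_0).$$

By Eq. (6.2) and Markov's inequality,

$$\mathcal N(E)\le Ck^{-4}/G_-(\Lambda-x_0).\tag{6.8}$$

### 6.4 Lower bound

For $x<x_0$ and small $k$ we have $g(x)\ge g(x+1)\ge1$. The first equality in Eq. (6.4) gives $g(x+\frac12)-g(x+1)\ge c$. By Eq. (6.3), the chain therefore advances by at least $1/2$ with probability at least $c$.

From any starting point it thus visits $[x_0,\Lambda)$ within $2x_0$ steps with probability at least $c^{2x_0}$. Stationarity and a union bound give $\mathrm{Prob}(x\ge x_0)\ge c$, uniformly in $k$.

Put $a=\Lambda/2$. Now let $F=G_+$ on $[x_0,a+1]$, again extended by constants. The drift $\langle F(X)\rangle_x-F(x)$ is non-negative for $x<x_0$. By Eq. (6.7) it is at least $k$ on $[x_0,a]$. For $x>a$ it is at least $-G_+(a+1)$. Its stationary average is zero, so

$$G_+(a+1)\,\mathrm{Prob}(x>a)\ge k\,\mathrm{Prob}(x_0\le x\le a).$$

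Hence $\mathrm{Prob}(x>a)\ge ck/G_+(a+1)\ge ck^3/G_+(a)$. Since $G_+(a)^2=G_+(\Lambda-x_0)$, Eq. (6.2) gives

$$\mathcal N(E)\ge2\,\mathrm{Prob}(x>a)^2\ge ck^6/G_+(\Lambda-x_0).\tag{6.9}$$

### 6.5 Proof of Theorem 3

We have $\int_Udx/s=O(\log(1/k))$. Replacing $U$ by $\{s\ge1\}$ changes $\int\ell(s)\,dx$ by $O(1)$. With $\theta=kx$, Eqs. (6.8) and (6.9) therefore prove Eq. (2.5).

To expand the integral, put $L=\log(1/k)$ and rewrite Eq. (2.4) as

$$\ell=L+\log\sin\theta+\tfrac12\log(4\pi L)+\tfrac12\log(\ell/L).$$

Where $\sin\theta\ge1/L$, the last term is $O(L^{-1}\log L)$. The rest of the range has length $O(1/L)$, and there this term is $O(\log L)$ because $1<\ell\le2L$. Using $\int_0^\pi\log\sin\theta\,d\theta=-\pi\log2$, we find

$$\int\ell\,d\theta=\pi\big[L+\tfrac12\log(\pi L)\big]+o(1).$$

Since $k=\sqrt\epsilon\,(1+O(\epsilon))$, this proves Eq. (2.6).

Finally, $\mathcal N$ is smooth and non-increasing, vanishes for $E\ge2$, and satisfies $\mathcal N'=-2\pi E\rho$. On a half-line, the Landau–Kolmogorov inequality reads $\|f'\|_\infty\le C_j\|f\|_\infty^{1-1/j}\|f^{(j)}\|_\infty^{1/j}$. Applying it to $\mathcal N$ on $[2-\epsilon,\infty)$ gives the second inequality in

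$$\frac{\mathcal N(2-\epsilon)}{4\pi}\le\max_{|E|\ge2-\epsilon}\rho(E)\le C_j\,\mathcal N(2-\epsilon)^{1-1/j}.$$

The first holds because the support of $\rho$ has area at most $4\pi$. As $j\ge2$ is arbitrary, Eq. (2.7) follows. ∎

## 7 Discussion

We have shown that the formal calculation of [3] gives the Taylor series of a smooth density of states, and determines it near $E=0$ up to exponentially small errors. For unit amplitudes we have also found the rate at which states disappear at $|E|=2$.

Two questions of [3] are not fully settled. First, for $v=1$ we have proved that the series for $P(r,E)$ diverges, but not the series for $\gamma(E)$. Theorem 2(b), with $\mu_0=\delta_1$ and $\mu_1=\delta_b$, gives divergence for laws arbitrarily close to $v=1$. It does not exclude that $p=0$ belongs to the exceptional set. Second, Theorem 1 rules out any singularity of finite order at $|E|=2/\sqrt3$, but does not decide whether $\rho$ is analytic there.

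## Appendix A. Two properties of factorial series

**Lemma 3.** *(a) A series of finite type with non-zero constant term has the same type as its reciprocal.*

*(b) Let $f\in C^2(0,1]$ satisfy $|f''|\le Ct^{-K}$ for some $K\ge0$. If $f\approx\sum c_nt^n$, then $f'\approx\sum nc_nt^{n-1}$.*

*Proof.* (a) Take $c_0=1$ and let $\tau$ exceed the type, so that $|c_n|\le C\tau^n(2n)!$. The reciprocal has coefficients $d_n=-\sum_{j=1}^nc_jd_{n-j}$. The numbers $x_n=|d_n|/(\tau^n(2n)!)$ satisfy

$$x_n\le C\sum_{j=1}^n\binom{2n}{2j}^{-1}x_{n-j}\le C+\frac C{2n}\max_{j<n}x_j .$$

They are therefore bounded, and the reciprocal has type at most $\tau$. Exchanging the roles of the two series gives equality.

(b) Fix $C\ge1$ as in Eq. (2.3), and let $f_N=f-\sum_{n<N}c_nt^n$. It suffices to treat small $t$. Choose $\eta$ with $8C\eta^2\le1/e$, and put

$$M=\lfloor\eta/\sqrt t\rfloor,\qquad b_n=C^n(2n)!\,(2t)^n .$$

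Then $b_{n+1}/b_n\le1/e$ for $n<M$, and $b_{n+1}/b_n\ge\eta^2$ for $n\ge M$.

On $[t,2t]$ we have $|f_M|\le Ce^{-M}$ and $f_M''=O(t^{-K-2})$. Taylor's formula with step $te^{-M/2}$ gives $f_M'(t)=O(e^{-c/\sqrt t})$. For every $N$,

$$e^{-c/\sqrt t}\le(2N)!\,(t/c^2)^N .$$

The difference $f_N'-f_M'$ consists of the terms $nc_nt^{n-1}$ with $n$ between $N$ and $M$. Each is at most $Cb_n/t$ in modulus. Their sum is at most $2Cb_N/t$ if $N\le M$, and at most $CN\eta^{-2N}b_N/t$ if $N>M$. In both cases $|f_N'(t)|\le C_1^{N+1}(2N)!\,t^{N-1}$, with $C_1$ independent of $N\ge1$ and $t$. After a shift of index, this is the claim. ∎

## Appendix B. Proof of Eq. (4.8)

Translating the planar density $2wf/\pi$ gives the exact formula

$$Af(y)=\Big\langle J^{-2}f\Big(1-\frac{1-y}J\Big)\Big\rangle,\qquad J=1-Ev\sqrt{1-y^2}\cos\varphi+\tfrac12E^2v^2(1-y).$$

Here $J$ is the ratio of the values of $1+|z|^2$ at the translated and the original point.

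Let $a$ be $1/4$ or $1/8$, and let $f$ be bounded and holomorphic on $\Omega_a$. For complex $E$ in a small fixed disc and $y\in\Omega_{a/2}$, we have $J=1+O(|E|)$ uniformly. The argument of $f$ then stays in $\Omega_a$, and $|J|^{-2}\le2$.

The average over $\varphi$ is even in $E\sqrt{1-y^2}$. It is therefore holomorphic in $(t,y)$, and bounded by $2|f|_a$. The same holds for $\tilde A$.

Composing the two operators, we find a $t_0>0$ such that $Tf$ is holomorphic on $\{|t|<2t_0\}\times\Omega_{1/16}$ and bounded there by $4|f|_{1/4}$. Cauchy's estimate in $t$ gives Eq. (4.8). ∎
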